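# On the Near-Linear Inapproximability of Exact Dictionary Learning for 3-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dictionary learning seeks a matrix over which given signals in $\mathbb R^m$ have sparse representations. The identity matrix is always within a factor $m$ of the optimum. We prove that, for the noiseless problem with a square dictionary and $m$ part of the input, this exponent cannot be improved unless P = NP. For every $\varepsilon>0$, it is NP-hard to distinguish rational signals that are all 3-sparse in some basis from signals whose average sparsity is at least $m^{1-\varepsilon}$ in every basis. Allowing $r$ additional atoms weakens the lower bound by a factor of at most $r+1$. We also determine the approximability of the noiseless sensor permutation problem for orthonormal dictionaries given as input: the factor $m$ is trivial, and $(1-\varepsilon)m$ is NP-hard.

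## I. Introduction

Sparse coding represents a signal $y\in\mathbb R^m$ by few columns, or *atoms*, of a dictionary $D\in\mathbb R^{m\times n}$. With $\|\cdot\|_0$ counting nonzero entries, its noiseless form is the NP-hard problem [2]
$$\min\ \|x\|_0\quad\text{s.t.}\quad Dx=y .$$
In *dictionary learning* (DL), the matrix $D$ is also unknown and is fitted to a collection of training signals [3]. Efficient algorithms with recovery guarantees exist when the coefficients are random or partly random [4]–[6]. This raises the question of how much can be learned from sparsity alone.

Tillmann [1] proved that exact DL is NP-hard, by identifying the square case with matrix sparsification [7]. Building on [8], he also excluded approximation factors $2^{\log^{1-\varepsilon}m}$, unless NP has quasi-polynomial algorithms. He asked for inapproximability under P ≠ NP, and for algorithms whose guarantees come close to his threshold. That threshold is $m^{o(1)}$, whereas the trivial guarantee is $m$. The hardness result in [9] and the algorithms in [10] concern a different objective, the least-squares error.

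In this paper, we show that the trivial guarantee has the optimal exponent, assuming only P ≠ NP. This holds even if every training signal is a combination of three vectors from a hidden basis; see Section II.

Section III treats the other problem studied in [1], the *sensor permutation problem* [11], in which the dictionary is known up to the order of its rows. The hard instances in [1] do not depend on that order. We show that the order alone causes the largest possible inapproximability, for dictionaries under which sparse coding is trivial.

Several ingredients come from earlier work. Signed local assignments and their recursive encoding are due to Dinur, Kindler, Raz and Safra [12]. We combine them with a sum-check step [13] and the expanders of Kalev and Ta-Shma [14]. Our amplification is a compressed form of the product construction in [15]. Polynomial-factor hardness for closest vectors and binary nearest codewords was announced in [16]. We do not use that result, and we claim no priority for polynomial gaps concerning a single sparse vector. The contribution of Section II is the optimal exponent for an entire basis, at sparsity three.

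**Remark 1.** It is *NP-hard to distinguish* (a) from (b) if a polynomial-time reduction maps satisfiable formulas to instances with property (a) and unsatisfiable ones to instances with property (b). All our reductions are deterministic. They produce rational numbers of polynomial encoding length; we do not claim hardness in the strong sense. The degree of the running time depends on $\varepsilon$. By padding, we may assume that input formulas are sufficiently large.

## II. The Approximability of Dictionary Learning

Let the columns of $Y\in\mathbb Q^{m\times p}$ be nonzero training signals, and let $n\ge m$. As in [1], we consider
$$\min_{D\in\mathbb R^{m\times n},\ X\in\mathbb R^{n\times p}}\ \|X\|_0\quad\text{s.t.}\quad DX=Y. \tag{1}$$
Every solution has value at least $p$, and the identity dictionary has value at most $mp$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, given $Y\in\mathbb Q^{m\times p}$ of rank $m$, it is NP-hard to distinguish the following cases.*

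*(a) There is a factorization $Y=DX$ with $D\in\mathbb Q^{m\times m}$ in which every column of $X$ has at most three nonzero entries.*

*(b) For all $n\ge m$, every factorization $Y=DX$ with $D\in\mathbb R^{m\times n}$ satisfies*
$$\|X\|_0\ \ge\ \frac{p\,m^{1-\varepsilon}}{n-m+1}.$$

Applying the theorem with $\varepsilon/2$ gives the following.

**Corollary 3.** *For every $\varepsilon>0$, problem (1) with $n=m$ is NP-hard to approximate within $m^{1-\varepsilon}$. Moreover, fix $\gamma\in[0,1)$ and suppose that the signals are promised to be 3-sparse in some basis. Unless P = NP, no polynomial-time algorithm always finds an exact factorization with at most $m+m^\gamma$ atoms and average sparsity at most $m^{1-\gamma-\varepsilon}$.*

We first construct a subspace with a sparsity gap of $K^\delta$ versus $K$ for a single vector. Its ambient dimension is a large power of $K$. We then connect many copies of it so that the gap nearly reaches the dimension and applies to many independent vectors at once.

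### A. Hashing by Derivatives

A *measure* $\mu$ on a finite set is a real-valued function, with both signs allowed. Its *points* are the elements of its support, and its *mass* is the sum of its values. Its image under a map $\varphi$ is
$$(\varphi_*\mu)(y)=\sum_{\varphi(x)=y}\mu(x).$$
Taking images preserves the mass and does not increase $\|\mu\|_0$. It may destroy points by cancellation, which the next lemma controls.

For a fixed $b\ge1$ and a polynomial $f$, write
$$J_af=\big(f(a),f'(a),\dots,f^{(b-1)}(a)\big).$$
The following argument is that of [14]. We include it because we need vector-valued polynomials and a restricted set of evaluation points.

**Lemma 4.** *Let $P$ be prime, let $\Omega\subseteq\mathbb F_P$ have $L$ elements, and let $d\le P$. Let $\mu$ be a measure on the polynomials of degree less than $d$ with coefficients in $\mathbb F_P^B$. If $\|\mu\|_0\le K$, then*
$$\frac1L\sum_{a\in\Omega}\|(J_a)_*\mu\|_0\ge(1-\eta)\|\mu\|_0,\qquad \eta=\frac{2(b+1)d\,(KL)^{1/(b+1)}}{L}.$$

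*Proof.* Assume $\eta<1$. Identify $\mathbb F_P^B$ with the field of order $P^B$, and let $\mathcal F$ be the support of $\mu$. Put $u=\lfloor(KL)^{1/(b+1)}\rfloor$ and $\Delta=(b+1)du$. Then $\Delta\le\eta L/2$ and $u<P$.

Since $(u+1)^{b+1}>KL$, some nonzero polynomial $Q_0(t,y_0,\dots,y_{b-1})$ with individual degrees at most $u$ vanishes at all $(a,J_af)$ with $a\in\Omega$ and $f\in\mathcal F$. For $f\in\mathcal F$, the polynomial $Q_0(t,J_tf)$ has degree at most $\Delta<L$, so it is identically zero.

As long as $Q_i$ involves a $y$-variable, let $Q_{i+1}$ be its derivative with respect to the one of highest index. These polynomials are nonzero because $u<P$, and the last depends only on $t$. Hence each $f\in\mathcal F$ has a first index $i\ge1$ with $Q_i(t,J_tf)\not\equiv0$. Call $a$ *regular* for $f$ if $Q_i(a,J_af)\neq0$. All but at most $\Delta$ elements of $\Omega$ are regular for $f$.

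Among the polynomials for which $a$ is regular, $J_af$ determines $f$. First, it determines $i$, as the first index with $Q_i(a,J_af)\ne0$. Let $y_r$ be the highest variable in $Q_{i-1}$. Differentiate the identity $Q_{i-1}(t,J_tf)=0$ exactly $j\ge1$ times. This expresses $Q_i(t,J_tf)f^{(r+j)}$ as a fixed polynomial in $t,f,\dots,f^{(r+j-1)}$. Thus all derivatives of $f$ at $a$ are determined, and so is $f$, since $d\le P$.

It follows that $\sum_a|J_a\mathcal F|\ge(L-\Delta)|\mathcal F|$. At least $2|J_a\mathcal F|-|\mathcal F|$ values of $J_a$ have exactly one preimage in $\mathcal F$, and these cannot cancel. Summing over $a$ proves the lemma. ∎

### B. A Gap for One Sparse Vector

Fix a prime field $\mathbb F=\mathbb F_P$. A *system of length $\ell$* has unknown measures $\mu_1,\mu_2,\dots$ on $\mathbb F^\ell$ and equations
$$\sum_j\pm(\varphi_j)_*\mu_{v_j}=0. \tag{2}$$
Each equation has at most eight terms, and the $\varphi_j:\mathbb F^\ell\to\mathbb F^\ell$ are affine maps, specified by their coefficients. Every unknown occurs in some term. The *size* is the total number of terms, and $\mu_1$ is the *root*.

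- A solution is *pure* if every unknown is zero or a unit point mass, and the root has mass one.
- The system is *$K$-sound* if the root has mass zero in every solution in which each unknown has at most $K$ points.

We also allow spaces of dimension less than $\ell$. Composing with coordinate projections and padding with zeros restores the stated form. This affects neither soundness nor the existence of a pure solution.

Written out as linear equations, a system has $P^\ell$ real variables per unknown. We therefore need to reduce its length to a constant.

**Lemma 5.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $b=\lceil\ell^{1/8}\rceil$ and $L=\lceil\ell^3K^{2/b}\rceil\le P$. A system of length $\ell$ and size $s$ can be transformed, in time polynomial in $s$, $L$ and $\log P$, into a system of length $\lfloor\ell^{4/5}\rfloor$ and size at most $L^9s$. If the old system has a pure solution, so does the new one. If the old system is $2K$-sound, the new one is $K$-sound.*

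*Proof.* Put $d=\lceil\sqrt\ell\,\rceil$ and $\Omega=\{0,\dots,L-1\}$. Pad $x\in\mathbb F^\ell$ with zeros to a $d\times d$ array. Interpolate it on $\{0,\dots,d-1\}^2$ by a polynomial $x(t_1,t_2)$ of degree less than $d$ in each variable. Let $J^1$ and $J^2$ act on $t_1$ and $t_2$, respectively. For $\sigma=(a,a')\in\Omega^2$, define the linear maps
$$r_a(x)=J^1_ax,\qquad h_\sigma(x)=J^2_{a'}J^1_ax .$$
Thus $r_a(x)$ is a vector-valued polynomial in $t_2$, and $h_\sigma(x)\in\mathbb F^{b\times b}$. We say that a linear map $V$ *determines* $V'$ if $V'=\tau\circ V$ for a linear map $\tau$ on the image of $V$.

*Construction.* Consider one term of (2), and let $\bar\varphi$ be the linear part of its map. Its *tests* are the following linear maps, for all $\sigma\in\Omega^2$:

- the maps $h_\sigma\circ\bar\varphi$;
- the coordinates $e_i(x)=x_i$, for $1\le i\le\ell$;
- the truncations $h^{(i)}_\sigma(x)=h_\sigma(x_1,\dots,x_i,0,\dots,0)$, for $0\le i\le\ell$;
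- the pairs $(h_\sigma^{(i-1)},e_i)$, for $1\le i\le\ell$.

In particular, $h_\sigma=h_\sigma^{(\ell)}$ is a test. Each test has at most $b^2+1$ output coordinates.

Write a test as $g(x)=\sum_{0\le i,j<d}g_{ij}\,x(i,j)$. Let $G_j$ be the polynomial of degree less than $d$ with $G_j(i)=g_{ij}$. For $a'\in\Omega$, put
$$c_{a',g}(x)=\Big(J^2_{a'}x,\ \sum_jG_j(t_1)\,x(t_1,j)\Big).$$
This is a vector-valued polynomial in $t_1$ of degree less than $2d$. Summing its second component over $t_1=0,\dots,d-1$ gives $g(x)$. Hence $c_{a',g}$ determines $(h_{(a,a')},g)$ for every $a$. By the product rule, $r_a$ determines $J_ac_{a',g}$.

The *views* of the term are all maps
$$g,\qquad (h_\sigma,g),\qquad r_a,\qquad c_{a',g},\qquad J_ac_{a',g}.$$
There are $O(\ell L^4)$ views. Their images have dimension at most $2d(b^2+b+1)\le\ell^{4/5}$.

Give the term an unknown measure $\mu_V$ on the image of each view $V$. Whenever $V'=\tau\circ V$ for two of its views, impose
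$$\mu_{V'}=\tau_*\mu_V. \tag{3}$$
Terms with the same old unknown share their measures $\mu_{h_\sigma}$. One such measure belonging to the old root is the new root.

Finally, for each old equation and each $\sigma$, impose its image under $h_\sigma$. In this equation, the term $(h_\sigma\circ\varphi)_*\mu_v$ is represented by $\mu_{h_\sigma\circ\bar\varphi}$, translated by $h_\sigma(\varphi(0))$.

The size grows by a factor $O(\ell^2L^8)$, which is at most $L^9$ for large $\ell_0$. Taking images of a pure solution gives a pure solution. It remains to prove soundness.

*Comparing supports.* Apply Lemma 4 with degree bound $2d$ and support bound $16K$. For large $\ell_0$, its error satisfies
$$\eta\le2\ell K^{1/b}L^{-3/4}\le2\ell^{-5/4},\qquad\text{so}\qquad(3\ell+6)\eta\le\tfrac14 .$$
Fix a term, and consider any measures that satisfy its equations (3) and have at most $3K$ points each. Write $N(V)=\|\mu_V\|_0$, and let $\bar N$ be the average of $N(h_\sigma)$ over $\sigma$. For every test $g$ and every $\sigma$ with second entry $a'$,
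$$
\begin{aligned}
N(h_\sigma,g)&\le N(c_{a',g})
\le\frac{\operatorname{avg}_aN(J_ac_{a',g})}{1-\eta}\\
&\le\frac{\operatorname{avg}_aN(r_a)}{1-\eta}
\le\frac{\bar N}{(1-\eta)^2}\le(1+3\eta)\bar N .
\end{aligned}\tag{4}
$$
The second and fourth inequalities use Lemma 4. In particular, $\bar N=0$ forces $\mu_g=0$ for all tests $g$.

*Extracting one point.* Suppose $\bar N>0$. Choose $\rho\in\Omega^2$ with $N(h_\rho)\ge\bar N$, and let $\mathcal Z$ be the support of $\mu_{h_\rho}$. For any test $g$, each $z\in\mathcal Z$ is the first component of at least one point of $\mu_{(h_\rho,g)}$.

If there is exactly one such point, say that $g$ is *decided* at $z$, and call the second component its *value*. That point has weight $\mu_{h_\rho}(z)$. By (4), a given test is undecided at no more than $3\eta\bar N$ elements of $\mathcal Z$. By (3), if $g$ is decided at $z$, then so is every test that $g$ determines, with the corresponding value.

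Say that $z$ *matches* $\sigma$ if both of the following hold:

1. The $\ell$ tests $(h_\sigma^{(i-1)},e_i)$ are decided at $z$, so that $h_\sigma$ is also decided.
2. The resulting point of $\mu_{(h_\rho,h_\sigma)}$ shares its second component with no other point of that measure.

Under condition 1, the values of $e_1,\dots,e_\ell$ form a vector $x(z)$ that does not depend on $\sigma$. By induction on $i$, the value of $h_\sigma^{(i)}$ is $h_\sigma^{(i)}(x(z))$. Condition 2 then gives
$$\mu_{h_\sigma}\big(h_\sigma(x(z))\big)=\mu_{h_\rho}(z)\ne0. \tag{5}$$

For each $\sigma$, condition 1 excludes at most $3\ell\eta\bar N$ elements of $\mathcal Z$. Condition 2 excludes at most $2\big(N(h_\rho,h_\sigma)-N(h_\sigma)\big)$ more. By (4), the latter number averages at most $6\eta\bar N$. On average, therefore, at most $|\mathcal Z|/4$ elements are excluded. Some $z$ thus matches at least three quarters of all $\sigma$.

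For this $z$, subtract from every $\mu_V$ a point mass of weight $\mu_{h_\rho}(z)$ at $V(x(z))$. This preserves (3) and adds at most one point to each measure. By (5), it removes a point from at least three quarters of the $\mu_{h_\sigma}$. Hence $\bar N$ decreases by at least $1/2$.

*Soundness.* Take a solution of the new system with at most $K$ points per unknown. For each term separately, repeat the extraction until $\bar N=0$. There are at most $2K$ steps, so the bound $3K$ holds throughout. The extracted points form a measure $\mu$ on $\mathbb F^\ell$ with at most $2K$ points, and the original measures satisfy $\mu_g=g_*\mu$ for all tests $g$.

By two applications of Lemma 4, a measure with at most $16K$ points is zero if all its images under the $h_\sigma$ are zero. Hence terms with the same old unknown yield the same $\mu$. For the same reason, these measures satisfy every old equation. By $2K$-soundness, the old root has mass zero, and so does the new root. ∎

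**Proposition 6.** *For every $\delta\in(0,1)$, there are a constant $c$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula with $\nu$ variables and at most $\nu$ clauses, with $\nu$ sufficiently large, put $K=\nu^{\lceil400/\delta\rceil}$. The algorithm computes a rational subspace $Z\subseteq\mathbb R^N$, with $N\le K^c$, on which the first coordinate is not identically zero. Moreover:*

*(a) If the formula is satisfiable, some $z^*\in Z\cap\{0,1\}^N$ has $z_1^*=1$ and $\|z^*\|_0\le K^\delta$.*

*(b) Otherwise, every $z\in Z$ with $z_1\ne0$ has $\|z\|_0>K$.*

*Proof.* Choose a prime $P\in[K,2K]$. We start with a system of length $\nu$. For each clause $C$, impose
$$\mu_1=\sum_\beta(\iota_{C,\beta})_*\mu_{C,\beta}.$$
Here $\beta$ ranges over the at most seven satisfying assignments of $C$, and $\iota_{C,\beta}$ overwrites the variables of $C$ with $\beta$. The size is at most $8\nu$.

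A satisfying assignment gives a pure solution. Conversely, every point of $\mu_1$ satisfies all clauses. For an unsatisfiable formula, the system is therefore sound for every support bound.

Fix an integer $\ell_*\ge\max\{\ell_0,2^{40}\}$ with $72\ell_*^{-1/8}\le\delta/2$. Apply Lemma 5 until the length is at most $\ell_*$. This takes $O(\log\log\nu)$ rounds. Use the soundness parameter $K$ in the last round, $2K$ in the preceding one, and so on. All these parameters are at most $K^2$.

Let $\ell_1=\nu,\ell_2,\dots$ be the lengths before the rounds, and $L_1,L_2,\dots$ the corresponding values of $L$. Since $\ell_{j+1}\le\ell_j^{4/5}$ and $\ell_j>\ell_*$,
$$\prod_j\ell_j\le\nu^5,\qquad\sum_j\ell_j^{-1/8}\le2\ell_*^{-1/8},\qquad L_j\le\ell_j^4K^{4\ell_j^{-1/8}}.$$
The final size is thus at most
$$8\nu\prod_jL_j^9\le8\nu^{181}K^{\delta/2}\le K^\delta-1.$$
This estimate also verifies $L_j\le P$ in every round.

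Write out the final system as linear equations in the values of its measures, and prepend the mass of the root as the first coordinate. Let $Z$ be the solution space. It has $N\le K^{\ell_*+2}$ coordinates and satisfies (a) and (b).

If the first coordinate vanishes on $Z$, the formula is unsatisfiable. In that case, output the span of the all-ones vector in $\mathbb R^{K+1}$ instead. ∎

### C. From One Vector to a Basis

*Proof of Theorem 2.* Apply Proposition 6 with $\delta=\varepsilon/10$, and choose a prime $q\in[K^\delta,2K^\delta]$. Define the constants
$$e=\lceil c/\delta\rceil,\qquad b=\lceil(3e+4)/\delta\rceil,\qquad T=\lceil2\delta b\rceil,$$
and put
$$R=q^{b+1},\qquad\Lambda=q^{b-1},\qquad s=q^{2e+2T}.$$
Then $N\le q^e$. Since $q\le K^{2\delta}$ for large inputs, we also have $K^T>\Lambda$.

*A hashing matrix.* Let $f_1,\dots,f_R$ be the polynomials of degree at most $b$ over $\mathbb F_q$. Let $g_1,\dots,g_N$ be distinct polynomials of degree less than $e$. Define $E\in\{0,1\}^{R\times RN}$, with rows indexed by $(a,v)\in\mathbb F_q\times\mathbb F_q^b$, by
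$$E_{(a,v),(i,j)}=1\iff J_a(f_i+t^{b+1}g_j)=v.$$
For each fixed $j$, every row has exactly $q$ ones in the columns $(i,j)$. Lemma 4, with $L=P=q$ and support bound $\Lambda$, has error $O(q^{-1/(b+1)})$. This is at most $1/2$ for large inputs, so
$$\|Ez\|_0\ge\|z\|_0\qquad\text{whenever }\|z\|_0\le\Lambda. \tag{6}$$

*The signals.* A *layer* is a vector $z\in Z^R$, consisting of $R$ *blocks* from $Z$. Let $\operatorname{in}(z)\in\mathbb R^R$ list the first coordinates of its blocks. Define
$$\mathcal C=\big\{(z^1,\dots,z^T)\in(Z^R)^T:\ \operatorname{in}(z^{t+1})=Ez^t\text{ for }1\le t<T\big\}.$$
Now split every coordinate into a group of $s$ coordinates, a standard device for reducing weights. Put $p=TRNs$, and let $\mathcal C'\subseteq\mathbb R^p$ consist of the vectors whose group sums form an element of $\mathcal C$.

Let $m=\dim\mathcal C'$, and let the rows of $Y$ be a rational basis of $\mathcal C'$. This matrix is computable in polynomial time. It has no zero column, and $m\le p\le2m$.

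*Satisfiable formulas.* We first construct a basis of $\mathcal C$. In each block of layer 1, start one vector for each member of a rational basis of $Z$. In each block of a later layer, do the same for $\{z\in Z:z_1=0\}$. Such a vector is zero in all earlier layers and in the other blocks of its starting layer.

Continue it through the later layers by setting each block equal to $z^*$ times its prescribed first coordinate. Considering the first nonzero layer of an element of $\mathcal C$ shows that these vectors form a basis.

Let $u_t$ be the largest number of basis vectors that start before layer $t$ and are nonzero in a given block of that layer. A vector that enters a block of layer $t+1$ must be nonzero at one of the $qN$ coordinates in the corresponding row of $E$.

At most $qN^2$ such vectors start in layer $t$. Those that start earlier can use only coordinates $(i,j)$ with $z_j^*\ne0$, and the row contains at most $qK^\delta\le q^2$ of these. Hence
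$$u_1=0,\qquad u_{t+1}\le qN^2+q^2u_t,$$
which gives $u_t\le N^2q^{2t-2}$. Every coordinate is therefore used by at most $N+N^2q^{2T-2}\le s$ basis vectors.

Lift these vectors to $\mathcal C'$ by giving each nonzero entry its own position within the corresponding group. In every group, add the $s-1$ differences of consecutive unit vectors. The result is a rational basis of $\mathcal C'$. Each coordinate is used by at most one lifted vector and two differences. Taking this basis as the rows of $X$ proves (a).

*Unsatisfiable formulas.* Define $\pi:\mathcal C'\to\mathbb R^R$ by forming the group sums $(z^1,\dots,z^T)$ and returning $\operatorname{in}(z^1)$. This map is onto, because $Z$ contains a vector with first coordinate one. We claim that
$$x\in\mathcal C',\quad\|x\|_0\le\Lambda\quad\Longrightarrow\quad\pi(x)=0. \tag{7}$$
Indeed, each layer of group sums has at most $\Lambda$ nonzero entries. If $\pi(x)\neq0$, then Proposition 6(b) and (6) give
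$$\|z^1\|_0>K,\qquad\|z^{t+1}\|_0\ge K\|Ez^t\|_0\ge K\|z^t\|_0.$$
Thus $\|z^T\|_0>K^T>\Lambda$, a contradiction.

Now let $Y=DX$ with $n=m+r$ atoms. The row space $W$ of $X$ contains $\mathcal C'$, with codimension at most $r$. Call a row of $X$ *light* if it has at most $\Lambda/(r+1)$ nonzero entries, and let $W_0$ be the span of the light rows.

Choose a maximal set of light rows that is independent modulo $\mathcal C'$. It has at most $r$ members. Reducing the other light rows by this set shows that $W_0\cap\mathcal C'$ is spanned by combinations of at most $r+1$ light rows. By (7), $\pi$ vanishes on $W_0\cap\mathcal C'$. Therefore
$$\dim(W/W_0)\ge\dim\big(\mathcal C'/(W_0\cap\mathcal C')\big)\ge R.$$
At least $R$ rows are thus not light, and
$$\|X\|_0\ge\frac{R\Lambda}{r+1}=\frac{q^{2b}}{r+1}.$$
Finally, $p\le Tq^{b+1+3e+2T}\le q^{(1+5\delta)b}$ for large inputs. Hence $q^{2b}\ge p^{2-10\delta}\ge p\,m^{1-\varepsilon}$, which proves (b). ∎

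**Remark 7.** Upper bounds on the norms of the atoms do not affect Theorem 2, since $D$ can be rescaled. By the equivalences in [1], the factor $m^{1-\varepsilon}$ also applies to matrix sparsification and to learning a square invertible analysis operator.

**Remark 8.** The proof uses only field operations on the values of the measures, so it also works over every fixed finite field. Over $\mathbb F_2$, regard the rows of $Y$ as parity checks. It is then NP-hard to distinguish codes of codimension $m$ that have a parity-check matrix with column weights at most three from codes whose parity-check matrices all contain at least $m^{2-\varepsilon}$ ones.

## III. Unknown Sensor Locations and Orthonormal Dictionaries

Given a dictionary $A$ and nonzero signals $Y\in\mathbb Q^{m\times p}$, the sensor permutation problem [11] is
$$\min_{\Pi,X}\ \|X\|_0\quad\text{s.t.}\quad AX=\Pi Y,\quad\Pi\text{ a permutation matrix}. \tag{8}$$
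The reduction in [1] uses the all-ones signal, so its hardness is that of sparse coding. Least-squares regression with an unknown permutation is also known to be NP-hard [17].

We take $A$ to be orthogonal. Then $X=A^\top\Pi Y$ once $\Pi$ is known, and every permutation is within a factor $m$ of the optimum. This guarantee is optimal, including its leading constant.

**Theorem 9.** *Fix $\varepsilon\in(0,1)$. For instances of (8) whose input includes an orthogonal matrix $A\in\mathbb Q^{m\times m}$, the following hold.*

*(i) It is NP-hard to distinguish instances in which some permutation makes every signal 1-sparse from instances with optimal value at least $(1-\varepsilon)mp$.*

*(ii) For $p=1$, it is NP-hard to distinguish optimal value at most $m^\varepsilon$ from optimal value at least $m-m^\varepsilon$.*

We use the following form of the PCP theorem, obtained by taking conjunctions of a constant number of clauses.

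**Proposition 10** ([18]). *For every $\varepsilon>0$, there is a constant $w$ for which it is NP-hard to distinguish satisfiable systems of Boolean constraints, each on at most $w$ variables, from such systems in which every assignment satisfies at most an $\varepsilon/2$ fraction of the constraints.*

*Proof of Theorem 9.* Take such a system with variables $1,\dots,\nu$ and constraints $1,\dots,p$. Let $S_j$ be the variable set of constraint $j$. We construct integer signals $y_j$ and an action of the assignments $x\in\mathbb F_2^\nu$ on the coordinates, or *sensors*. Unspecified entries are zero.

1. For each variable $i$ and each $c\in\mathbb F_2$, create a sensor $(i,c)$. Also create $(i,c,j,j')$ for all $j<j'$ with $i\in S_j\cap S_{j'}$. The assignment $x$ adds $x_i$ to $c$. If $i\in S_j$, then $y_j$ has value $2(i+1)$ at $(i,0)$. At $(i,0,j,j')$, the signal $y_j$ has value $2$ and $y_{j'}$ has value $-2(i+1)^2$.

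2. For each $j$ and all $u,v\in\mathbb F_2^{S_j}$, create a sensor $(j,u,v)$. The assignment $x$ adds $x|_{S_j}$ to $v$. Let $G_j(u)$ be the inner product of the type-1 part of $y_j$ with its translate by $u$. This is a nonnegative multiple of four. Give $y_j$ the value $1$ at each $(j,u,0)$, and the value $-G_j(u)/2$ at $(j,u,u)$ for $u\ne0$.

3. Add sensors that are fixed by the action and used by one signal only. Give $y_j$ one entry $2j+1$, and enough entries $1$ that all signals have the same integer Euclidean norm $\rho$. Polynomially many sensors suffice.

The translate of $y_j$ by $x$ depends only on $\beta=x|_{S_j}$; denote it by $y_j^\beta$. All these translates are mutually orthogonal. For different constraints, the contributions in step 1 cancel. For translates of the same signal that differ by $u\ne0$, step 2 contributes $-G_j(u)$, which cancels step 1.

Let the columns of $U$ be the vectors $y_j^\beta/\rho$ for which $\beta$ satisfies constraint $j$. Let $s$ be their number and $\mathcal U$ their span. A satisfying assignment gives a permutation that turns every signal into a multiple of a column of $U$.

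Conversely, let $\Pi$ be any permutation, and suppose $\Pi y_j\in\mathcal U$. Each $y_{j'}^\beta$ has value $1$ at the sensor $(j',0,\beta)$, where all other translates vanish. The coefficients of $\Pi y_j$ in the translates are therefore integers. Their squares sum to one, so $\Pi y_j=\pm y_{j'}^\beta$ for a satisfying $\beta$.

Comparing odd entries shows that the sign is positive and $j'=j$. For $i\in S_j$, the value $2(i+1)$ occurs exactly once in $y_j$, so $\Pi$ moves $(i,0)$ to $(i,\beta_i)$. Set $x_i=1$ exactly when $\Pi$ moves $(i,0)$ to $(i,1)$. This assignment satisfies every constraint $j$ with $\Pi y_j\in\mathcal U$. In the negative case of Proposition 10, there are thus at most $\varepsilon p/2$ such indices.

*Completing the dictionary.* Append at least $s+2$ sensors on which all signals vanish, so that $m\ge\max\{2s/\varepsilon,\,s^{1/\varepsilon}\}$. Let $F$ consist of the last $s$ unit vectors. The matrix
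$$I-(U-F)(U-F)^\top$$
is orthogonal, and its last $s$ columns are $U$. Let $W$ consist of its other $t=m-s\geq2$ columns. Then $\rho^2W$ is integral.

Let $\Gamma$ be an integer bounding $\rho^2\|y\|_2$ for all signals $y$. Put
$$M=3\Gamma+2,\qquad v=(1,M,\dots,M^{t-1})^\top,\qquad H=I-\frac{2vv^\top}{v^\top v}.$$
The dictionary $A=[\,U,\ WH\,]$ is rational and orthogonal, with polynomial encoding length.

Suppose $\Pi y\notin\mathcal U$. Then $z=\rho^2W^\top\Pi y$ is a nonzero integer vector with entries bounded by $\Gamma$. We claim that $Hz$ has no zero entry. Indexing from zero, $(Hz)_i=0$ would mean
$$z_i\sum_{k<t}M^{2k}-2M^i\sum_{k<t}z_kM^k=0.$$
As a polynomial in $M$, the left side has integer coefficients bounded by $3\Gamma<M$, so it must vanish identically. Since $z\ne0$, this forces $z_i\ne0$. The constant term then forces $i=0$, and comparing degrees contradicts $t\ge2$.

Thus every permuted signal outside $\mathcal U$ has at least $m-s$ nonzero coefficients. In the negative case, the optimal value is at least
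$$(1-\varepsilon/2)\,p\,(m-s)\ge(1-\varepsilon)mp,$$
which proves (i).

For (ii), use the single signal $y=\sum_j(\rho^3+2)^jy_j$, and choose $\Gamma$ accordingly. The integer vectors $\rho^2W^\top\Pi y_j$ have entries bounded by $\rho^3$. Hence $\Pi y\in\mathcal U$ if and only if $\Pi y_j\in\mathcal U$ for all $j$. The optimal value is at most $s\le m^\varepsilon$ in the satisfiable case, and at least $m-s$ otherwise. ∎

## IV. Concluding Remarks

Theorem 2 answers the approximability question of [1] for exact dictionary learning: under P ≠ NP, the optimal exponent of $m$ is one. Even the promise of 3-sparse representations does not allow an efficient algorithm to find a basis with average sparsity $m^{1-\varepsilon}$. Theorem 9 shows that an unknown sensor order can be just as costly when sparse coding itself is trivial.

Both results concern worst-case, noiseless data whose dimension grows with the input. The hidden basis in Theorem 2 need not be well conditioned, and the lower bound becomes trivial once $n-m$ reaches $m^{1-\varepsilon}$. In Theorem 9, the reduction chooses the dictionary. Our proofs therefore do not cover noisy data, learners allowed $2m$ atoms, or sensor permutation with a prescribed dictionary such as the Fourier basis.

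## References

[1] A. M. Tillmann, "On the computational intractability of exact and approximate dictionary learning," *IEEE Signal Process. Lett.*, vol. 22, no. 1, pp. 45–49, 2015; arXiv:1405.6664.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, pp. 227–234, 1995.

[3] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation," *IEEE Trans. Signal Process.*, vol. 54, no. 11, pp. 4311–4322, 2006.

[4] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012; arXiv:1206.5882.

[5] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785, 2015.

[6] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," arXiv:1804.08603, 2018.

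[7] S. T. McCormick, "A combinatorial approach to some sparse matrix problems," Ph.D. dissertation, Stanford University, 1983.

[8] L.-A. Gottlieb and T. Neylon, "Matrix sparsification and the sparse null space problem," in *Proc. APPROX/RANDOM*, 2010, pp. 205–218.

[9] M. Razaviyayn, H.-W. Tseng, and Z.-Q. Luo, "Computational intractability of dictionary learning for sparse representation," arXiv:1511.01776, 2015.

[10] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," arXiv:1905.12091, 2019.

[11] V. Emiya, A. Bonnefoy, L. Daudet, and R. Gribonval, "Compressed sensing with unknown sensor permutation," in *Proc. IEEE ICASSP*, 2014, pp. 1040–1044.

[12] I. Dinur, G. Kindler, R. Raz, and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard," *Combinatorica*, vol. 23, no. 2, pp. 205–243, 2003.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, no. 4, pp. 859–868, 1992.

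[14] I. Kalev and A. Ta-Shma, "Unbalanced expanders from multiplicity codes," in *Proc. APPROX/RANDOM*, 2022.

[15] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, vol. 54, no. 2, pp. 317–331, 1997.

[16] OpenAI, "Ten advances in mathematics and theoretical computer science," manuscript, 2026 (cited from memory, for attribution only).

[17] A. Pananjady, M. J. Wainwright, and T. A. Courtade, "Linear regression with an unknown permutation: Statistical and computational limits," arXiv:1608.02902, 2016.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.
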